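# Sparse principal component analysis for nearly rank-one autoregressions with two-sided Weibull innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse principal component analysis from $n$ observations of a stationary $p$-dimensional autoregression. The coefficient matrix is positive semidefinite and has rank one up to a small remainder. Its leading eigenvector is $s$-sparse, and its leading eigenvalue stays away from 0 and 1. The innovations have independent components with a known two-sided Weibull law of shape $\kappa\le1$.

For $\kappa<1$ and $2\le s\le\sqrt p$, the minimax squared error is of order $\min\{1,s(\log p/n)^{2/\kappa}\}$, and it is attained in polynomial time. The sample complexity is therefore $s^{\kappa/2}\log p$, which is sublinear in the sparsity.

For Laplace innovations ($\kappa=1$), the optimal rate $s\log p/n$ is attained in polynomial time once $n\gtrsim s^{3/2}\log p$. When $p\ge s^{2+\varepsilon}$, we prove a matching lower bound for detection by statistics of low coordinate degree.

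## 1. Introduction.

Sparse principal component analysis (PCA) seeks the leading eigenvector of a $p\times p$ covariance matrix when that vector has at most $s$ nonzero entries. The problem is well understood for independent Gaussian or sub-Gaussian data with a spike of constant size. Johnstone and Lu (2009) obtained consistency by screening the sample variances, and Ma (2013) refined such an initial estimate by iterative thresholding. Birnbaum et al. (2013), Cai, Ma and Wu (2013) and Vu and Lei (2013) identified the minimax squared error, which is $s\log p/n$ for $2\le s\le\sqrt p$. Under planted clique conjectures, efficient procedures need about $s^2$ observations (Berthet and Rigollet, 2013; Wang, Berthet and Samworth, 2016; Brennan and Bresler, 2019). Ding et al. (2024) proved the corresponding barrier for low-degree polynomials.

For time series, Basu and Michailidis (2015) analyzed regularized estimators under Gaussianity, and Wong, Li and Tewari (2020) allowed sub-Weibull tails. Fujimori, Goto, Liu and Taniguchi (2021) brought these methods to sparse PCA. For sub-Weibull processes with bounded leading eigenvalue, their Corollary 4.3 states the $l_1$-rate $s^{3/2}\sqrt{\log p/n}$ and the squared $l_2$-rate $s^3\log p/n$. Their motivating example is a vector autoregression with a symmetric coefficient matrix. They simulate it with two-sided Weibull innovations of shape $1/2$ and report larger losses than under Gaussian innovations.

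Non-Gaussian noise can also help. A pole of order $|x|^{\kappa-1}$ in the density allows a scalar location to be estimated at rate $n^{-1/\kappa}$ (Ibragimov and Has'minskii, 1981). For spiked matrices with smooth noise, Lesieur, Krzakala and Zdeborová (2015) and Perry et al. (2018) gained a constant factor by transforming the entries before PCA. Kunisky (2024) showed that, for smooth noise and dilute signals, the power of statistics of low coordinate degree is governed by the Fisher information. Lou, Bresler and Pananjady (2025) obtained related universality for tensor PCA by reductions. Novikov (2023) gave sparse PCA algorithms that tolerate symmetric heavy-tailed noise in the Wigner model.

We ask how far the rates of Fujimori et al. can be improved in their Weibull example. We take independent innovation components and a coefficient matrix close to rank one. The answers are summarized below, and the precise conditions are in Sections 3 and 4.

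| Model | Optimal squared error | Observations for an efficient method |
|---|---|---|
| Independent Gaussian data (known) | $s\log p/n$ | $s^2$, up to logarithms |
| Laplace innovations | $s\log p/n$ | $s^{3/2}\log p$ |
| Weibull innovations, $\kappa<1$ | $s(\log p/n)^{2/\kappa}$ | $s^{\kappa/2}\log p$ |

The last row is optimal among all estimators. For shape $1/2$ it gives the rate $s(\log p/n)^4$ and the sample complexity $s^{1/4}\log p$. The exponent $3/2$ is optimal for detection within a class of statistics that contains all low-degree polynomials. Since the Laplace law has finite Fisher information, that quantity does not determine the low-degree threshold of sparse PCA. We know of no earlier result giving either threshold.

### 1.1. Notation.

We write $\|\cdot\|_i$ for the $l_i$-norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. The losses are $d_i(x,y)=\min_\pm\|x\pm y\|_i$, $i=1,2$. For an index set $T$, the vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere, $1_T$ is the indicator vector, and $I_T=\operatorname{diag}(1_T)$. We set $\operatorname{sgn}0=1$. Positive constants $c,C$ depend only on the parameters $\kappa,\nu_*$ below and may change between occurrences.

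Section 2 defines the model and the estimator. Section 3 gives the minimax rate for $\kappa<1$, and Section 4 treats Laplace innovations. All proofs are in Section 5.

## 2. Preliminaries.

### 2.1. Model setups.

Fix $\kappa\in(0,1]$ and $\nu_*\in(0,1/2]$. We observe $X_1,\dots,X_n$ from the stationary solution of
$$X_t=AX_{t-1}+\epsilon_t,\qquad X_t\in\mathbb R^p,\quad p\ge2.$$
The variables $\epsilon_{tj}$ are independent copies of a variable $\epsilon$ with density
$$f(x)=\tfrac\kappa2|x|^{\kappa-1}e^{-|x|^\kappa}.$$
Put $\sigma^2=E\epsilon^2$ and $F(h)=P(|\epsilon|\le h)=1-e^{-h^\kappa}$. Rescaling to unit variance would affect only constants.

**Definition 2.1.** For $\omega\ge0$, let $\mathcal A(s,\omega)$ consist of the matrices $A=\sum_{k=1}^p\nu_k\mathbf p_k\mathbf p_k^\top$, with orthonormal $\mathbf p_k$ and $\nu_1>\nu_2\ge\dots\ge\nu_p\ge0$, such that
$$\nu_*\le\nu_1\le1-\nu_*,\qquad \|\mathbf p_1\|_0\le s,\qquad \sum_{k\ge2}\nu_k\|\mathbf p_k\|_\infty\le\omega .$$

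Write $\nu=\nu_1$, $q=\mathbf p_1$ and $S=\operatorname{supp}q$. The covariance matrix of $X_t$ is $\sigma^2(I-A^2)^{-1}$. The target, as in Fujimori et al., is the scaled leading eigenvector
$$\beta^0=\sigma(1-\nu^2)^{-1/2}q.$$

**Example 1.** The case $\omega=0$ is the rank-one model. The simulations of Fujimori et al. use $\nu_k=\nu^k$. If the remaining eigenvectors have entries of order at most $\sqrt{\log p/p}$, this design has $\omega=O(\sqrt{\log p/p})$.

### 2.2. Test functions and scores.

Two exponents govern the problem:
$$(\kappa_1,\kappa_2)=(\kappa,\kappa)\quad\text{if }\kappa<1,\qquad(\kappa_1,\kappa_2)=(2,3)\quad\text{if }\kappa=1.$$
Informally, about $h^{-\kappa_1}$ observations reveal a fixed shift of size $h$ in $f$. About $h^{-\kappa_2}$ observations reveal a shift of that size with random sign.

Let $G(x)=(1-x^2)_+^3$ and $\psi(x)=xG(x)$. For $\kappa<1$, define
$$\chi_h(x)=\frac{1\{|x|\le h\}}{F(h)},\qquad \psi_h(x)=\frac{h\,\psi(x/h)}{\gamma_h},\qquad\gamma_h=E\psi'(\epsilon/h).$$
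For $\kappa=1$, define
$$\chi_h(x)=G(x/h)-h^{-2}G''(x/h),\qquad\psi_h(x)=x.$$
The latter $\chi_h$ is the classical deconvolution kernel for Laplace errors (Stefanski and Carroll, 1990).

### 2.3. The estimator.

A *batch* is a set of consecutive times, and $\langle\cdot\rangle$ denotes the average over $t$ in the current batch. One spare time precedes each batch. The estimator knows $\kappa,\nu_*,s,\omega$ and uses constants $c_0,C_1,\lambda_0,\tau_0,M,H,a_*,J$ chosen in Section 5. Let
$$\delta=(\log p/n)^{1/\kappa_1}+\omega .$$

**Definition 2.2.** If $J\sqrt s\,\delta>\lambda_0$, set $\hat\beta=0$. Otherwise put $\lambda_k=2^{-k}\lambda_0$, and let $K$ be the largest $k$ with $\lambda_k\ge J\sqrt s\,\delta$. Take, in time order, two batches of size $\lfloor n/4\rfloor$, followed by batches of sizes
$$m_k=\left\lfloor\tfrac18(1-2^{-\kappa_1/2})\,2^{-\kappa_1(K-k)/2}\,n\right\rfloor,\qquad k=0,\dots,K.$$

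*Step 1 (screening; first batch).* Put $\tau=\tau_0/\sqrt s$. Let $\hat a_j$ be the smallest $h\in\{\tau,2\tau,4\tau,\dots\}\cap(0,1]$ such that
$$\langle\chi_h(X_{tj})\rangle\ge1-c_0/8,\tag{2.1}$$
with $\hat a_j=1$ if there is none. Set $\hat S=\{j:\hat a_j>\tau\}$.

*Step 2 (initialization; second batch).* Let $L=\{j\in\hat S:\hat a_j>a_*\}$ if $\kappa<1$, and $L=\hat S$ if $\kappa=1$. Put
$$Y_{tj}=X_{tj}\quad(j\in L),\qquad Y_{tj}=\psi_{H\hat a_j}(X_{tj})\quad(j\in\hat S\setminus L).$$
Let $u$ be a leading unit eigenvector of the $\hat S\times\hat S$ matrix $\langle Y_tY_t^\top\rangle-\sigma^2I_L$, extended by zeros. Set $\hat\nu=0$.

*Step 3 (refinement).* For $k=0,\dots,K$, use the batch of size $m_k$ and put $\lambda=\lambda_k$. Compute
$$w_t=\operatorname{sgn}(u^\top X_{t-1}),\qquad g_t=\hat\nu\,uu^\top X_{t-1},\qquad h_j=M\lambda\hat a_j,$$
$$Z_j=\big\langle w_t\{g_{tj}+\psi_{h_j}(X_{tj}-g_{tj})\}\big\rangle,\qquad \tilde Z_j=Z_j\,1\Big\{|Z_j|>\frac{\lambda}{2C_1\sqrt s}\Big\},$$
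for all $j\le p$. Replace $(u,\hat\nu)$ by
$$u^+=\tilde Z/\|\tilde Z\|_2,\qquad\hat\nu^+=\|\tilde Z\|_2\big/\langle|u^\top X_{t-1}|\rangle .$$

Finally, project $\hat\nu$ onto $[\nu_*,1-\nu_*]$ and return $\hat\beta=\sigma(1-\hat\nu^2)^{-1/2}u$. Return $0$ if any step is undefined.

The order of these steps follows Johnstone and Lu (2009) and Ma (2013). Step 1, however, measures how much the singularity of $f$ has been blurred in each component. This estimates the size of each loading, which then fixes the bandwidth for that component.

The cost is $O(np\log 2s)$ arithmetic operations and one eigendecomposition, given the normalizing constants. No preliminary approximation to $\beta^0$ is required.

## 3. Minimax rate for Weibull innovations.

We begin with a lower bound, which also covers the Laplace case.

**Theorem 3.1.** Let $0<\kappa\le1$ and $2\le s\le\sqrt p$, and let $p$ exceed an absolute constant. For $i=1,2$,
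$$\inf_{\tilde\beta}\sup_{A\in\mathcal A(s,0)}P\left(d_i(\tilde\beta,\beta^0)\ge c\,s^{1/i}\min\left\{\frac1{\sqrt s},\Big(\frac{\log p}n\Big)^{1/\kappa_1}\right\}\right)\ge\frac12 .$$
The infimum is over all estimators, and the bound remains true when $\nu$ is known.

For $\kappa<1$, the estimator of Definition 2.2 matches this bound at every sample size.

**Theorem 3.2.** Let $0<\kappa<1$ and $\alpha\in(0,1)$. The constants in Definition 2.2, and a constant $C_\alpha$, can be chosen in terms of $\kappa,\nu_*,\alpha$ so that the following holds. For every $n$ and every $A\in\mathcal A(s,\omega)$, with probability at least $1-\alpha$, we have $\operatorname{supp}\hat\beta\subset S$ and
$$d_i(\hat\beta,\beta^0)\le C_\alpha\,s^{1/i}\left\{\Big(\frac{\log p}n\Big)^{1/\kappa}+\omega\right\},\qquad i=1,2 .$$

The two theorems together determine the rate.

**Corollary 3.3.** Let $\kappa<1$, $p\to\infty$, $2\le s\le\sqrt p$ and $\omega\le(\log p/n)^{1/\kappa}$. The minimax rates in probability over $\mathcal A(s,\omega)$ are
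$$\min\{\sqrt s,\ s(\log p/n)^{1/\kappa}\}\quad\text{for }d_1,\qquad\min\{1,\ s(\log p/n)^{2/\kappa}\}\quad\text{for }d_2^2,$$
and they are attained in polynomial time. Uniformly $d_2$-consistent estimation is possible if and only if $n/(s^{\kappa/2}\log p)\to\infty$.

Thus $s$ unknown loadings can be estimated from far fewer than $s$ time points. A loading of size $s^{-1/2}$ dominates the noise at a fraction of about $s^{-\kappa/2}$ of the times, and of order $\log p$ such times suffice. The main work is to exploit this when the regressor $q^\top X_{t-1}$ is itself unknown.

**Remark 3.4.** The gain comes from the pole of $f$ at zero. It cannot hold over the whole sub-Weibull class, which contains independent Gaussian data. We do not claim that the term $\omega$ in Theorem 3.2 is optimal when it dominates. The constants have not been optimized for small samples.

## 4. Computational threshold for Laplace innovations.

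At $\kappa=1$ the pole becomes a corner, and Theorem 3.1 gives the usual rate $s\log p/n$. The corner still makes screening easier.

**Theorem 4.1.** Let $\kappa=1$ and $\alpha\in(0,1)$. The constants in Definition 2.2, and $C_\alpha$, can be chosen in terms of $\nu_*,\alpha$ so that the following holds. If $n\ge C_\alpha s^{3/2}\log p$ and $A\in\mathcal A(s,\omega)$, then with probability at least $1-\alpha$, we have $\operatorname{supp}\hat\beta\subset S$ and
$$d_i(\hat\beta,\beta^0)\le C_\alpha\,s^{1/i}\left\{\sqrt{\log p/n}+\omega\right\},\qquad i=1,2 .$$

To examine the exponent $3/2$, consider a detection problem. Under $P_0$, let $A=0$. Under $P_S$, let $A=\nu qq^\top$ with $q=s^{-1/2}1_S$ and a fixed $\nu\in[\nu_*,1-\nu_*]$. Let $P_1$ be the average of $P_S$ over all sets $S$ of size $s$.

For $T\subset\{1,\dots,p\}$, write $X^T=(X_{tj})_{t\le n,\,j\in T}$. Let $V_D$ be the linear span of the functions in $L^2(P_0)$ that depend only on some $X^T$ with $|T|\le D$. This is the coordinate degree of Hopkins (2018) and Kunisky (2024), with an entire component series counted as one coordinate. The space $V_D$ contains every polynomial of degree at most $D$ in the data.

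**Theorem 4.2.** Let $\kappa=1$.

(i) If $p>s^2$, $n\le c\,s^{3/2}\log(p/s^2)$ and $D\le c\sqrt s$, then every $g\in V_D$ satisfies
$$|E_1g-E_0g|\le C(s^2/p)^{1/4}\sqrt{\operatorname{Var}_0g}.$$

(ii) If $n\ge Cs^{3/2}\log p$, some $g\in V_1$, computable in polynomial time, satisfies
$$P_0(g\ne0)+P_1(g\ne s)\le C/n+C/p.$$

(iii) If $n\ge Cs\log p$, an exhaustive search tests $P_0$ against $P_1$ with total error at most $C/n+C/p$.

Suppose that $s\to\infty$ and $p\ge s^{2+\varepsilon}$ for a fixed $\varepsilon>0$. The sample size at which $V_D$ separates the two laws is then of order $s^{3/2}\log p$ for every $1\le D\le c\sqrt s$. By (iii), this exceeds what unrestricted tests need by a factor of order at least $\sqrt s$. Part (i) is an unconditional statement about $V_D$. It does not prove hardness for all polynomial-time algorithms.

**Remark 4.3.** Parts (i) and (ii) also hold in the independent spiked model $X_t=\nu z_tq+\epsilon_t$, where the $z_t$ are i.i.d. standard normal and independent of the Laplace noise. With Gaussian noise, the low-degree exponent in this model is $2$ (Ding et al., 2024). The change of exponent is therefore due to the noise law.

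## 5. Proofs

Subsections 5.1 and 5.2 state the technical results. Subsection 5.3 proves those concerning the estimator, and Subsection 5.4 derives the estimation theorems. Subsection 5.5 treats detection.

### 5.1. Technical results for the estimator.

In Subsections 5.1 and 5.3 we assume $\sqrt s\,\omega\le1$. Let $\mathcal F_t$ be generated by the innovations up to time $t$. A quantity is *prior* to a batch starting at $t_0+2$ if it is $\mathcal F_{t_0}$-measurable. The outputs of earlier batches are prior.

Define the $\mathcal F_{t-1}$-measurable variables $z_t=q^\top X_{t-1}$, $b_t=(A-\nu qq^\top)X_{t-1}$ and
$$\xi_t=\Big\{1+z_t^2+\omega^{-1}\sum_{k\ge2}\nu_k\|\mathbf p_k\|_\infty(\mathbf p_k^\top X_{t-1})^2\Big\}^{1/2},$$
omitting the last term if $\omega=0$. The model and the Cauchy–Schwarz inequality give
$$X_t=\nu z_tq+b_t+\epsilon_t,\qquad z_{t+1}=\nu z_t+q^\top\epsilon_t,\qquad\|b_t\|_\infty\le\omega\xi_t.\tag{5.1}$$
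Put $a_j=|q_j|+s^{-1/2}$. Then $\|a_S\|_2\le2$ and $|(AX_{t-1})_j|\le(|q_j|+\omega)\xi_t\le a_j\xi_t$.

We use the inequality of Freedman (1975) in the following form. If $m$ martingale differences $\Delta_t$ have absolute values and conditional variances at most $b$, then
$$P(|\langle\Delta_t\rangle|>x)\le2\exp\{-mx^2/(3b)\},\qquad0<x\le1.\tag{5.2}$$

**Lemma 5.1.** Let $r\in\mathbb R$.

(i) For $0<h\le1$, the mean $G_h(r)=E\chi_h(\epsilon+r)$ lies in $[0,1]$. It is at least $1-3|r|/h$, and it is at most $1/2$ when $|r|\ge Ch$. Both $\|\chi_h\|_\infty$ and $E\chi_h(\epsilon+r)^2$ are at most $Ch^{-\kappa_2}$.

(ii) For $\kappa<1$ and all $h>0$,
$$|E\psi_h(\epsilon+r)-r|\le\frac{Cr^2}h,\qquad\|\psi_h\|_\infty\le\frac{Ch}{F(h)},\qquad E\psi_h(\epsilon+r)^2\le\frac{Ch^2}{F(h)}.$$

The next lemma controls the effect of temporal dependence.

**Lemma 5.2.** There are $c_0\in(0,1)$ and $C_0\ge1$ with the following property. For a batch of size $m$ and a prior $s$-sparse vector $v$, with probability at least $1-C/m$,
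$$\langle\xi_t^2\rangle\le C_0,\qquad\langle1\{|z_t|\ge c_0\}\rangle\ge c_0,\qquad\langle(v^\top X_{t-1})^2\rangle\le C_0\|v\|_2^2.\tag{5.3}$$
Moreover, $E\xi_t^4\le C$.

We now fix
$$\lambda_0=\frac{\nu_*c_0^2}{16\sqrt{C_0}},\qquad C_1=\frac{24\sqrt{C_0}}{\nu_*c_0^2}.$$
The following lemmas describe the three steps. In each, $m$ is the size of the batch used.

**Lemma 5.3.** There is $\tau_0\in(0,1/2]$, depending only on $\kappa,\nu_*$, such that the following holds if $\sqrt s\,\omega\le c$. With probability at least $1-C/m-Cp\exp(-cms^{-\kappa_2/2})$,
$$\hat S\subset S,\qquad|q_j|\le\frac{\lambda_0}{2\sqrt s}\ \ (j\notin\hat S),\qquad ca_j\le\hat a_j\le Ca_j\ \ (j\le p).\tag{5.4}$$

**Lemma 5.4.** Given $\alpha$, there are $H,a_*,J_0$, depending only on $\kappa,\nu_*,\alpha$, with the following property. If $\sqrt s\,\omega\le1/J_0$ and $m\ge J_0s^{\kappa_2/2}$, then the probability that (5.4) holds and Step 2 gives $d_2(u,q)>2\lambda_0$ is at most $\alpha/3$.

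After Step 2, choose the sign of $q$ so that $d_2(u,q)=\|u-q\|_2$. This choice is prior to all later batches. Call $(u,\hat\nu)$ *$\lambda$-accurate* if $u$ is a unit vector supported on $S$ and
$$|u_j-q_j|\le\lambda a_j\quad(j\le p),\qquad|\hat\nu-\nu|\le5C_1\lambda .$$
A prior input to a round with parameter $\lambda\le\lambda_0$ is *valid* if (5.4) holds and one of the following is true:

- The pair $(u,\hat\nu)$ is $\lambda$-accurate.
- We have $\lambda=\lambda_0$ and $\hat\nu=0$, and $u$ is a unit vector supported on $S$ with $\|u-q\|_2\le2\lambda_0$.

**Lemma 5.5.** There is $M$, depending only on $\kappa,\nu_*$, such that the following holds if $\sqrt s\,\omega\le c\lambda$. The probability that the input of a round is valid and its output is not $\lambda/2$-accurate is at most
$$C/m+2p\exp\{-cm(\lambda/\sqrt s)^{\kappa_1}\}.$$

### 5.2. Technical result for detection.

Let $\kappa=1$. For $T\subset S$ with $|T|=k$, let $\Lambda_k$ be the second moment, under $P_0$, of the likelihood ratio of $X^T$ under $P_S$ against $P_0$.

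**Lemma 5.6.** If $1\le k\le c\sqrt s$, then $\Lambda_k\le C\exp(Cnks^{-3/2})$ for all $n$.

### 5.3. Proofs for Subsection 5.1.

**Proof of Lemma 5.1.** For $\kappa=1$, the distributional identity $f-f''=\delta_0$ gives $G_h(r)=G(r/h)$. Also, $|\chi_h|\le Ch^{-2}1_{[-h,h]}$ and $f\le1/2$. This proves (i) in that case.

Let $\kappa<1$. The density is even and decreasing on $(0,\infty)$. Hence $F$ is concave and
$$P(|\epsilon+r|\le h)\le F(h)\qquad\text{for all }r.\tag{5.5}$$
For $|r|\le h$, this probability is at least $F(h-|r|)\ge(1-|r|/h)F(h)$. For $|r|\ge(l+1)h$ with $l\ge1$, it is at most
$$2hf(lh)\le l^{\kappa-1}\,2hf(h)\le l^{\kappa-1}F(h).$$
Since $F(h)\ge h^\kappa/2$ for $h\le1$, part (i) follows.

For (ii), note that $\psi'(x)=(1-x^2)^2(1-7x^2)$ has integral zero on $[0,1]$ and changes sign there only at $x_*=7^{-1/2}$. Thus
$$\gamma_h=2h\int_0^1\psi'(x)\{f(hx)-f(hx_*)\}\,dx$$
has a nonnegative integrand. For $x\le x_*/2$, we have $\psi'(x)\ge c$ and $f(hx_*)\le2^{\kappa-1}f(hx)$. Therefore $\gamma_h\ge cF(hx_*/2)\ge cF(h)$.

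Together with (5.5), this gives the last two bounds. It also shows that the second derivative of $r\mapsto E\psi_h(\epsilon+r)$ is bounded by $C/h$. This function has value $0$ and derivative $1$ at the origin, which gives the first bound. ∎

**Proof of Lemma 5.2.** Independence gives $E(x^\top\epsilon_t)^4\le C\|x\|_2^4$ for every fixed $x$. Each $y_t=\mathbf p_k^\top X_t$ is a scalar autoregression with coefficient $\nu_k\le1-\nu_*$. Hence $Ey_t^4\le C$ and
$$\operatorname{Cov}(y_0^2,y_l^2)=\nu_k^{2l}\operatorname{Var}(y_0^2),$$
so that $\operatorname{Var}\langle y_t^2\rangle\le C/m$. The weights $\nu_k\|\mathbf p_k\|_\infty/\omega$ sum to at most one. Minkowski's inequality gives $E\xi_t^4\le C$ and $\operatorname{Var}\langle\xi_t^2\rangle\le C/m$. Chebyshev's inequality proves the first bound in (5.3), and likewise bounds $\langle\xi_{t-1}^2\rangle$.

By symmetry and the Paley–Zygmund inequality, for small enough $c_0$,
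$$P(|z_t|\ge c_0\mid\mathcal F_{t-2})\ge P(q^\top\epsilon_{t-1}\ge c_0)\ge2c_0.$$
Chebyshev's inequality for the associated martingale proves the second bound.

Finally, (5.1) and $\|v\|_1\omega\le\|v\|_2$ give
$$|v^\top X_{t-1}|\le|v^\top\epsilon_{t-1}|+2\|v\|_2\xi_{t-1}.$$
The innovations on the right are independent of $v$. Another application of Chebyshev's inequality proves the third bound, after enlarging $C_0$. ∎

**Proof of Lemma 5.3.** Put $r_{tj}=(AX_{t-1})_j$. By (5.2) and Lemma 5.1(i),
$$|\langle\chi_h(X_{tj})-G_h(r_{tj})\rangle|\le c_0/16$$
for all $j$ and all grid values $h$, except with probability at most
$$\min\Big\{1,\ 2p\sum_{i\ge0}e^{-cm(2^i\tau)^{\kappa_2}}\Big\}\le Cpe^{-cm\tau^{\kappa_2}}.$$
Work on this event and on (5.3). We find constants $C_2\ge1\ge c_2>0$, not depending on $\tau_0$, with two properties.

First, if $h\ge C_2(|q_j|+\omega)$, then
$$\langle G_h(r_{tj})\rangle\ge1-3\sqrt{C_0}/C_2\ge1-c_0/16$$
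for large $C_2$. Thus (2.1) holds.

Second, suppose that $\omega\le h\le c_2|q_j|$. At a fraction at least $c_0/2$ of the times, both $|z_t|\ge c_0$ and $\xi_t^2\le2C_0/c_0$ hold. At these times
$$|r_{tj}|\ge\big(\nu_*c_0/c_2-\sqrt{2C_0/c_0}\big)h,$$
so $G_h(r_{tj})\le1/2$ for small $c_2$. Hence $\langle G_h(r_{tj})\rangle\le1-c_0/4$, and (2.1) fails.

Choose $\tau_0=c_2\lambda_0/2$ and require $C_2\omega\le\tau$. The first property gives $\hat a_j=\tau$ for $j\notin S$. Together, the two properties give
$$\max\{\tau,c_2|q_j|\}\le\hat a_j\le\max\{\tau,2C_2(|q_j|+\omega)\},$$
including when no grid value is accepted. These statements imply (5.4). ∎

**Proof of Lemma 5.4.** All expectations are restricted to the prior event (5.4). Write the matrix with rows $Y_t^\top$ as $Y=Y^0+B+N$, where
$$Y_t^0=\nu z_tq_{\hat S}+(\epsilon_t)_L,\qquad B_t=E[Y_t\mid\mathcal F_{t-1}]-\nu z_tq_{\hat S}.$$
The columns of $N$ in $L$ vanish. In particular, $N=0$ when $\kappa=1$.

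*The bias.* By (5.1) and Lemma 5.1(ii), $|B_{tj}|\le(\omega+Ca_j/H)\xi_t^2$. Therefore
$$E\|B\|_F^2/m\le C(s\omega^2+H^{-2}).\tag{5.6}$$

*The transformed noise.* Let $\kappa<1$, $H\ge1$ and $Ha_*\le1$. For $j\in\hat S\setminus L$, put $h_j=H\hat a_j\in[\tau,1]$. Sums over $j$ refer to this set, so $\sum_jh_j^2\le CH^2$.

Given $\mathcal F_{t-1}$, the $N_{tj}$ are independent and centered. Their conditional second and fourth moments are at most $Ch_j^{2-\kappa}$ and $Ch_j^{4-3\kappa}$. Write $NN^\top=\Delta+\Theta$, where $\Delta$ is diagonal with $\Delta_{tt}=E[\|N_t\|_2^2\mid\mathcal F_{t-1}]$. Hölder's inequality gives
$$\|\Delta\|_2\le C\sum_jh_j^{2-\kappa}\le CH^2s^{\kappa/2}.$$
For $t>t'$, condition successively on $\mathcal F_{t-1}$ and $\mathcal F_{t'-1}$. Given the output of Step 1, the second moment of $\Theta_{tt'}$ is then at most $C\sum_jh_j^{4-2\kappa}$. That of $\Theta_{tt}$ is at most
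$$C\sum_jh_j^{4-3\kappa}\le Cm\sum_jh_j^{4-2\kappa},$$
because $h_j^{-\kappa}\le\tau^{-\kappa}\le Cm$. Since $\sum_jh_j^{4-2\kappa}\le CH^4a_*^{2-2\kappa}$, we obtain $E\|\Theta\|_F^2\le Cm^2H^4a_*^{2-2\kappa}$. Thus
$$E\|N\|_2^2/m\le CH^2\big(s^{\kappa/2}/m+a_*^{1-\kappa}\big).\tag{5.7}$$

*The main term.* We have $|L|\le C/a_*^2$ if $\kappa<1$, and $|L|\le s$ if $\kappa=1$. In both cases $|L|\le m^{2/3}$ for large $J_0$.

Rudelson (1999) showed that, for $m$ independent copies of an isotropic vector $y$ of dimension at most $m$,
$$E\|\langle y_ty_t^\top\rangle-I\|_2\le C\sqrt{\log m/m}\,\big(E\|y\|_2^{\log m}\big)^{1/\log m},$$
provided that the right side is below one. For $y=(\epsilon_t)_L/\sigma$, Minkowski's inequality bounds the last factor by $C\sqrt{|L|}(\log m)^{1/\kappa}$. Martingale orthogonality also gives $E\|\langle z_t(\epsilon_t)_L\rangle\|_2^2\le Cm^{-1/3}$. With $\Gamma=\nu^2\langle z_t^2\rangle q_{\hat S}q_{\hat S}^\top$, it follows that
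$$E\|Y^{0\top}Y^0/m-\sigma^2I_L-\Gamma\|_2\le Cm^{-1/6}(\log m)^{1/2+1/\kappa}.\tag{5.8}$$

*Conclusion.* Choose $H$ large, then $a_*$ small, and then $J_0$ large. This makes (5.6)–(5.8), and the failure probability in Lemma 5.2, as small as we wish.

By (5.4), $\|q-q_{\hat S}\|_2\le\lambda_0/2$. On (5.3), the nonzero eigenvalue of $\Gamma$ therefore lies in $[\nu_*^2c_0^3/2,\,C_0]$. Markov's inequality now shows that, outside an event of probability $\alpha/3$, we have $\|Y^0\|_2^2\le Cm$ and
$$\|Y^\top Y/m-\sigma^2I_L-\Gamma\|_2$$
is below any prescribed constant. The Davis–Kahan theorem gives $d_2(u,q_{\hat S}/\|q_{\hat S}\|_2)\le\lambda_0$. This normalized vector is within $\lambda_0$ of $q$. ∎

**Proof of Lemma 5.5.** A valid input satisfies $\|u-q\|_2\le2\lambda$. Work on (5.3) with $v=u-q$, taking $v=0$ when the input is not valid. Put
$$\eta=\lambda/(2C_1),\qquad\mu=\nu\langle w_tz_t\rangle,\qquad r_t=AX_{t-1}-g_t.$$
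We first show that, outside an event of the stated probability,
$$|Z_j-\mu q_j|\le\eta a_j\qquad\text{for all }j.\tag{5.9}$$

By (5.1),
$$r_{tj}=(\nu q_j-\hat\nu u_j)z_t-\hat\nu u_j(u-q)^\top X_{t-1}+b_{tj}.$$
For a $\lambda$-accurate input, $|\nu q_j-\hat\nu u_j|\le C\lambda a_j$ and $|\hat\nu u_j|\le Ca_j$. Hence
$$\langle r_{tj}^2\rangle\le C\lambda^2a_j^2.\tag{5.10}$$
For the other kind of valid input, $|r_{tj}|\le a_j\xi_t$. Then (5.10) holds because $\lambda=\lambda_0$ is a constant.

Next,
$$Z_j-\mu q_j=\langle w_tb_{tj}\rangle+\big\langle w_t\{\psi_{h_j}(\epsilon_{tj}+r_{tj})-r_{tj}\}\big\rangle .$$
The first term has absolute value at most $\sqrt{C_0}\,\omega\le\eta a_j/3$. Split the second into its predictable part and a martingale average.

Let $\kappa<1$. By (5.4), $cM\lambda a_j\le h_j\le CM\lambda a_j$. Lemma 5.1(ii) and (5.10) bound the predictable part by $C\lambda a_j/M$. Fix $M$ so that this is at most $\eta a_j/3$. Then $\eta a_j/(3h_j)\ge c$. Apply (5.2), conditionally on the input, to the martingale differences divided by $h_j$, with $b=C/F(h_j)$. The martingale average exceeds $\eta a_j/3$ in absolute value with probability at most
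$$2e^{-cmF(h_j)}\le2e^{-cm(\lambda/\sqrt s)^\kappa}.$$

If $\kappa=1$, the predictable part vanishes and the variables $w_t\epsilon_{tj}$ are i.i.d. Laplace. Bernstein's inequality gives the bound $2e^{-cm\lambda^2/s}$. In either case, a union bound proves (5.9).

It remains to deduce accuracy. For $j\notin S$, (5.9) gives $|Z_j|\le\eta/\sqrt s$, so $\tilde Z$ is supported on $S$. Also,
$$|\tilde Z_j-\mu q_j|\le2\eta a_j,\qquad\big|\|\tilde Z\|_2-|\mu|\big|\le4\eta.$$
Let $\bar z=\langle|u^\top X_{t-1}|\rangle$. By (5.3),
$$\bar z\ge c_0^2-2\sqrt{C_0}\,\lambda,\qquad|\mu/\nu-\bar z|\le2\sqrt{C_0}\,\lambda .$$
The choice of $\lambda_0$ gives $\bar z\ge c_0^2/2$, $\mu\ge\nu_*c_0^2/2$ and $\|\tilde Z\|_2\ge\mu/2$. Consequently,
$$|u_j^+-q_j|\le\frac{12\eta a_j}\mu\le\frac\lambda2a_j,\qquad|\hat\nu^+-\nu|\le\frac{4\eta+2\sqrt{C_0}\,\lambda}{\bar z}\le5C_1\frac\lambda2 .\qquad∎$$

### 5.4. Proofs for Section 3 and Theorem 4.1.

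**Proof of Theorem 3.1.** Let $\mathrm{kl}(r)=E\log\{f(\epsilon)/f(\epsilon+r)\}$. For $\kappa=1$, we have $\mathrm{kl}(r)=e^{-|r|}-1+|r|\le r^2/2$. For $\kappa<1$, subadditivity of $|x|^\kappa$ gives
$$\mathrm{kl}(r)\le|r|^\kappa+E\log\Big(1+\frac{|r|}{|\epsilon|}\Big)\le|r|^\kappa\Big\{1+\kappa\int_0^\infty x^{\kappa-1}\log(1+1/x)\,dx\Big\}.$$
The integral is finite. Thus $\mathrm{kl}(r)\le C|r|^{\kappa_1}$ in both cases.

Put $k=s-1$. Lemma 4.10 of Massart (2007) applies because $k\le(p-1)/4$. It gives a family $\mathcal T$ of $k$-subsets of $\{2,\dots,p\}$ whose pairwise symmetric differences have size at least $k/2$, with
$$\log|\mathcal T|\ge0.233\,k\log\{(p-1)/k\}\ge0.1\,k\log p.$$
Fix $\nu$. For $0<\theta\le(2k)^{-1/2}$ and $T\in\mathcal T$, take $A=\nu qq^\top$ with
$$q=\sqrt{1-k\theta^2}\;1_{\{1\}}+\theta1_T.$$
These vectors have nonnegative entries, so their targets are separated by at least $c\theta s^{1/i}$ in $d_i$.

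Reveal also $z_1=\sum_{l\ge0}\nu^lq^\top\epsilon_{-l}$. Its law does not depend on $T$, since the vectors $q$ are permutations of one another. Consider two of them, $q$ and $q'$, with sets $T$ and $T'$. By the chain rule, the Kullback–Leibler divergence between the laws of $(z_1,X_1,\dots,X_n)$ is $\sum_{t,j}E\,\mathrm{kl}(r_{tj})$, where
$$r_1=\nu z_1(q-q'),\qquad r_t=\nu(qq^\top-q'q'^\top)X_{t-1}\quad(t\ge2).$$
Row $j$ of $qq^\top-q'q'^\top$ has norm at most $2\theta$ for $j\in T\cup T'$. The first row has norm at most $\theta\sqrt{2k}$, and all other rows vanish. The covariance matrix of $X_t$ has bounded operator norm, and $\kappa_1\le2$. Jensen's inequality therefore bounds the divergence by
$$Cn(k+k^{\kappa_1/2})\theta^{\kappa_1}\le Cnk\theta^{\kappa_1}.$$
Choose $\theta=c\min\{s^{-1/2},(\log p/n)^{1/\kappa_1}\}$ with $c$ small. The divergence is then at most $\frac14\log|\mathcal T|$. For large $p$, so is $\log2$. Fano's inequality proves the theorem. ∎

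**Proof of Theorems 3.2 and 4.1.** If $J\sqrt s\,\delta>\lambda_0$, the assertions hold for $\hat\beta=0$, because $\beta^0$ is $s$-sparse and $\|\beta^0\|_2\le C$.

Otherwise, $\sqrt s\,\omega\le1/J$ and $n\ge J^{\kappa_1}s^{\kappa_1/2}\log p$. We may take $n/(s^{\kappa_2/2}\log p)$ as large as needed. For $\kappa<1$ this follows by increasing $J$, and for $\kappa=1$ it is the hypothesis of Theorem 4.1. By Lemmas 5.3 and 5.4, the input of round $0$ is valid with probability at least $1-2\alpha/3$.

In round $k$, we have $\lambda_k\ge2^{K-k}J\sqrt s\,\delta$. Hence $\sqrt s\,\omega\le\lambda_k/J$ and, for large $J$,
$$m_k\ge m_k(\lambda_k/\sqrt s)^{\kappa_1}\ge cJ^{\kappa_1}2^{\kappa_1(K-k)/2}\log p.$$
In particular, the batches are nonempty. Since $\sum_km_k\le n/8$, they fit into the sample together with their spare times. The same display shows that the failure probabilities in Lemma 5.5 sum to at most $\alpha/3$ for large $J$, uniformly in $K$ and $p$.

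With probability at least $1-\alpha$, the final pair is thus $\lambda_K/2$-accurate, and $\lambda_K/2<J\sqrt s\,\delta$. The map $x\mapsto(1-x^2)^{-1/2}$ is Lipschitz on $[\nu_*,1-\nu_*]$, so $\|\hat\beta-\beta^0\|_2\le CJ\sqrt s\,\delta$. Both vectors are supported on $S$, which gives the $l_1$-bound. ∎

Corollary 3.3 follows from Theorems 3.1 and 3.2. For consistency, let $\alpha$ tend to zero sufficiently slowly.

### 5.5. Proofs for Subsection 5.2 and Theorem 4.2.

**Proof of Lemma 5.6.** Take $c\le\nu_*/2$ in the hypothesis, which forces $s\ge16$. Put
$$\theta=\nu/\sqrt s,\qquad\rho=k/s,\qquad\eta=ks^{-3/2},\qquad\bar\nu=\nu(1-\rho).$$
Then $\rho^2\le\eta\le1$ and $k\theta\le\nu_*/2$.

*A transfer operator.* Under $P_S$, we have $X_{tj}=\theta z_t+\epsilon_{tj}$ for $j\in S$, and
$$z_{t+1}=\bar\nu z_t+s^{-1/2}\sum_{j\in T}X_{tj}+w_t,\qquad w_t=s^{-1/2}\sum_{j\in S\setminus T}\epsilon_{tj}.$$
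Given $z_1,w_1,\dots,w_n$, each $z_t$ is a function of the earlier entries of $X^T$. The conditional likelihood ratio of $X^T$ is therefore $\prod_{t\le n}\prod_{j\in T}\ell_{\theta z_t}(X_{tj})$, where $\ell_r(x)=e^{|x|-|x-r|}$.

Introduce an independent copy of the conditioning variables. Tonelli's theorem gives
$$\Lambda_k=E(\mathcal K^n1)(z_1,z_1'),$$
where $\mathcal K$ is the positive operator
$$(\mathcal K\phi)(z,z')=E\big[W\phi(\bar\nu z+y+w,\ \bar\nu z'+y+w')\big],\qquad W=\prod_{j=1}^k\ell_{\theta z}(x_j)\ell_{\theta z'}(x_j).$$
Here the $x_j$ are i.i.d. Laplace and $y=s^{-1/2}\sum_jx_j$. The variables $w,w'$ are independent copies of $w_t$, independent of the $x_j$.

*Three estimates.* Write $\zeta=|z|+|z'|$, $\Pi=zz'$ and $U=e^\zeta$. We claim that
$$|\mathcal K1-1-\rho\nu^2\Pi|\le C\eta U,\qquad|\mathcal K\Pi-\nu^2\Pi|\le C\rho U,\qquad\mathcal KU\le U/2+C.\tag{5.11}$$
Put $r=\theta z$, $r'=\theta z'$ and $h=\theta\zeta$. Since $|\log\ell_r|\le|r|$, we have $|\ell_r-1|\le|r|e^{|r|}$ and $W\le e^{kh}\le e^{\nu_*\zeta/2}$.

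For a Laplace variable $x$, the identity $\ell_r(x)=e^{r\operatorname{sgn}x}$ holds outside $\{|x|\le|r|\}$, an event of probability at most $|r|$. Hence
$$E|\ell_r(x)-1-r\operatorname{sgn}x|\le3r^2e^{|r|}.$$
The quantity $R=E(\ell_r-1)(\ell_{r'}-1)$, called the channel overlap by Kunisky (2024), therefore satisfies
$$0<1+R\le e^h,\qquad|R|\le h^2e^h,\qquad|R-rr'|\le h^3e^h.$$
As $\mathcal K1=(1+R)^k$, Taylor's formula gives
$$|\mathcal K1-1|\le kh^2e^{kh},\qquad|\mathcal K1-1-krr'|\le(kh^3+k^2h^4)e^{kh}.$$
We have $krr'=\rho\nu^2\Pi$, $kh^3\le\eta\zeta^3$ and $k^2h^4\le\eta\zeta^4$. This proves the first estimate in (5.11).

Since $w,w'$ are independent and centered,
$$\mathcal K\Pi=\bar\nu^2\Pi\,\mathcal K1+\bar\nu(z+z')E[Wy]+E[Wy^2].$$
Here $E[Wy^2]\le2\rho e^{kh}$ and
$$|E[Wy]|=ks^{-1/2}(1+R)^{k-1}\big|E[x(\ell_r\ell_{r'}-1)]\big|\le\rho\zeta e^{kh}.$$
Using $|\bar\nu^2-\nu^2|\le2\rho$ and $kh^2\le\rho\zeta^2$, we obtain $|\mathcal K\Pi-\nu^2\Pi|\le C\rho(1+\zeta^4)e^{kh}$. This proves the second estimate.

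The Laplace moment generating function is $(1-t^2)^{-1}$ for $|t|<1$. Since $s\ge16$, it gives $Ee^{2|y|+|w|+|w'|}\le C$. Thus
$$\mathcal KU\le Ce^{(\nu+k\theta)\zeta}\le Ce^{(1-\nu_*/2)\zeta}\le U/2+C,$$
which is the third estimate.

*A Lyapunov function.* Define
$$V=1+\frac{\rho\nu^2}{1-\nu^2}\Pi+C_3\eta U.$$
The middle term is chosen so that the contributions of order $\rho$ cancel in $\mathcal KV-V$. By (5.11) and $\rho^2\le\eta$,
$$\mathcal KV-V\le(C-C_3/2)\eta U+CC_3\eta\le CC_3\eta$$
for a large constant $C_3$. The middle term of $V$ has absolute value at most $1/2+C\rho^2\Pi^2\le1/2+C\eta U$. Enlarging $C_3$ therefore gives $V\ge1/2$.

It follows that $\mathcal KV\le(1+C\eta)V$. By positivity, $\mathcal K^n1\le2(1+C\eta)^nV$. Finally,
$$Ee^{\pm z_1}=\prod_{l\ge0}(1-\nu^{2l}/s)^{-s}\le C,$$
so $EV(z_1,z_1')\le C$. This proves the lemma. ∎

**Proof of Theorem 4.2.** (i) The component series are independent under $P_0$. The Hoeffding decomposition gives the orthogonal sum
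$$g-E_0g=\sum_{1\le|T|\le D}g_T,$$
where $g_T$ depends on $X^T$ and integrates to zero in each of its component series.

Under $P_S$, the series outside $S$ keep their null law and are independent of the others. Thus $E_Sg_T=0$ unless $T\subset S$, with integrability ensured by Lemma 5.6. If $T\subset S$, then $|E_Sg_T|^2\le\Lambda_{|T|}E_0g_T^2$. A uniformly chosen $S$ contains $T$ with probability at most $(s/p)^{|T|}$. The Cauchy–Schwarz inequality now yields
$$|E_1g-E_0g|^2\le\operatorname{Var}_0(g)\sum_{1\le k\le D}\binom pk(s/p)^{2k}\Lambda_k .$$
For a small enough constant in the bound on $n$, Lemma 5.6 gives $\Lambda_k\le C(p/s^2)^{k/2}$. The sum is then at most $C\sum_{k\ge1}(s^2/p)^{k/2}/k!\le C(s^2/p)^{1/2}$.

(ii) Apply Step 1 to the batch $\{2,\dots,n\}$ and put $g=|\hat S|\in V_1$. Under $P_S$, (5.4) forces $\hat S=S$, so Lemma 5.3 bounds the error. Under $P_0$, we have $E\chi_\tau(X_{tj})=1$. By (5.2), $\hat S$ is then empty except with probability $2pe^{-cn\tau^3}$.

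(iii) For every set $T$ of size $s$, average $\operatorname{sgn}(1_T^\top X_t)\operatorname{sgn}(1_T^\top X_{t-1})$ over $2\le t\le n$. Reject if some average exceeds $\nu_*c_0^2/8$. Under $P_0$ the summands are independent fair signs, so the rejection probability is at most $p^se^{-cn}$.

Under $P_S$, take $T=S$. Given $\mathcal F_{t-1}$, the summand has mean $\Phi(\nu|z_t|)$, where $\Phi(x)=P(|q^\top\epsilon_t|\le x)$. The variable $q^\top\epsilon_t$ is symmetric and log-concave with variance $2$. Thus $\Phi$ is concave and $\Phi(2)\ge1/2$, which gives $\Phi(x)\ge x/4$ on $[0,2]$. On (5.3), the conditional means therefore average to at least $\nu_*c_0^2/4$. Chebyshev's inequality for the martingale remainder completes the proof. ∎

**Proof of Remark 4.3.** Include $z_t$ in $\mathcal F_{t-1}$ and put $\xi_t^2=1+z_t^2$. The first two bounds in (5.3) hold, with suitable constants, by Chebyshev's inequality. They are the only ones used in Lemma 5.3, so part (ii) follows.

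For part (i), independence over time gives $\Lambda_k=\{E(1+R)^k\}^n$, where $z,z'$ are independent standard normal variables. Since $E\Pi=0$ and $EU\le C$, the first estimate in (5.11) yields $\Lambda_k\le(1+C\eta)^n$. The rest of the proof is unchanged. ∎
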